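# A Random Walk Is Minimax Optimal for Local Navigation on Low-Diameter Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit agent that moves along the edges of a changing graph pays a *navigation cost*: the time it needs to reach the best arm after identifying it. Existing algorithms navigate by a random walk, and we ask how much a policy with memory could save. The agent sees only its current neighbors. The graph sequence is fixed in advance, and every snapshot is connected, with $n$ vertices, degrees at most $d\ge3$ and diameter at most $D$. For $D$ between a constant multiple of $\log n/\log d$ and $(n/d)^{c/\log\log n}$, we prove that the minimax navigation cost is $\Theta(ndD)$, where $c>0$ is an absolute constant. In this range no local policy beats a memoryless walk by more than a constant factor in the worst case. With no restriction on the diameter, every local policy needs $\Omega(n^{1+c})$ rounds on some sequence of trees of maximum degree three. On regular graphs with any fixed drift bound and a sufficiently small spectral gap $\gamma\ge1/n$, the cost is $\Omega(n\gamma^{-c})$.

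## 1 Introduction

Picture an inspection robot sent into a flooded mine to close one particular valve. Passages open and shut as the water shifts, although some route to the valve always exists. The robot recognizes every junction and records everything it sees, but it observes only the passages next to it. If the water stood still, depth-first search would find the valve in time linear in the number of junctions. When the water moves, the record goes stale, and even the way back may have to be found again.

This is the navigation problem inside bandit learning on dynamic graphs, as formulated by Chakraborty, Rege, Monteleoni and Chen [8]. Their regret bounds consist of a learning cost and a navigation cost. The second is the hitting time of a lazy random walk, both in [8] and in its sequel [9].

Those papers treat navigation as a price imposed by the environment. However, the lower bounds in [8] concern sequences that violate its assumptions, and a hitting time describes only one policy. On a static graph a walk can be much slower than depth-first search, which needs at most $2n$ rounds. An agent that knows a connected sequence in advance needs at most $n-1$ rounds [10]. This raises the following question.

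> *How much of the navigation cost is forced by the environment, and how much is an artifact of walking at random?*

We show that, for small diameters, all of it is forced up to a constant factor. The hard environment is a tree made of nested search problems, each reshuffled at unpredictable times on its own time scale. The reshuffling is slow enough that waiting for luck is useless, and fast enough that leaving a dead end costs as much as exploring it. Each level of nesting therefore almost doubles the cost per vertex.

We make three contributions. First, we determine the minimax navigation cost as $\Theta(ndD)$ in the range of $D$ given above. The upper bound is known, and the matching lower bound for all local policies is new. Second, we obtain a lower bound of $\Omega(n^{1+c})$ at maximum degree three. To our knowledge, the best earlier bound at bounded degree that applies to all randomized agents against an oblivious environment is $\Omega(n\log n)$, for the harder task of visiting every vertex [7, 10]. Third, we transfer the construction to regular, temporally stable sequences. There the navigation protocol of [8] is optimal for small diameters, and any bound linear in $n$ must pay a power of the inverse spectral gap.

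## 2 Model and Problem Formulation

### 2.1 Bandits with Local Moves

We use the model of [8]. The arms are the $n$ vertices of undirected graphs $G_1,G_2,\dots$. In round $t$ the agent stands at $a_{t-1}$ and sees the names of its neighbors $N_t(a_{t-1})$. It then picks $a_t\in N_t(a_{t-1})\cup\{a_{t-1}\}$.

A *local policy* is any randomized rule based on these observations, with no limit on memory or computation. The environment is *oblivious*: the sequence does not depend on the agent's random choices.

To isolate navigation, we give the best arm $a^*$ reward 1, give all other arms reward 0, and tell the agent the name of $a^*$. Let $\tau=\min\{t:a_t=a^*\}$. For $a_0\neq a^*$ the regret satisfies

$$R(T)\ge\min\{T,\tau-1\},\tag{1}$$

with equality if the agent stays at $a^*$ after arriving.

### 2.2 The Minimax Navigation Cost

**Definition 1.** The *minimax navigation cost* of a class of sequences is $\inf\sup\mathbb E[\tau]$. The infimum is over local policies, and the supremum is over sequences in the class and choices of $a_0,a^*$. Let $\mathcal C(n,d,D)$ contain the sequences on $n$ arms whose snapshots are all connected, with maximum degree at most $d$ and diameter at most $D$. Its minimax navigation cost is $\mathrm{Nav}(n,d,D)$.

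The *max-degree walk* [2] moves to each neighbor with probability $1/(2d)$ and otherwise stays. The *canonical walk* of [8] moves to a uniform point of the closed neighborhood, and we write $M_t$ for its kernel. Suppose every $M_t$ has absolute spectral gap at least $\gamma$, and the *drift* $\|M_t-M_{t-1}\|_2$ is always at most $\beta$. Then the sequence is $(1,\beta,\gamma,1)$-admissible in the sense of [8].

Throughout, $c$ denotes a small positive absolute constant, which may differ between statements.

## 3 A Family of Nested Environments

### 3.1 The Gadgets

Fix integers $C_0,\dots,C_J\ge2$. A *level-$j$ gadget* consists of two *gates* and an *interior*, which contains $C_j$ vertices called *tips*. The *setting* of the gadget is an ordered pair of distinct tips. The first gate is joined to the first of these tips and the second gate to the second. No other edge leaves the interior.

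- **Level 0.** The interior consists of $C_0$ tips and $C_0$ *hubs*. In each round, one hub is chosen uniformly and independently to be *active*. It is joined to all other interior vertices.
- **Level $j\ge1$.** The interior consists of a fixed connected graph, the *core*, and $C_j$ gadgets of level $j-1$, the *legs*. The first gate of each leg, its *root*, is joined to the core by a fixed edge. The second gates of the legs are the tips of the level-$j$ gadget.

The environment is one gadget of level $J$. The agent starts at its first gate, and $a^*$ is its second gate. A fixed tree may be hung from $a^*$ to adjust the number of arms. If all cores are trees, every snapshot is a tree.

### 3.2 A Multi-Scale Clock

Fix probabilities $p_0,\dots,p_J\in(0,1]$, and call a single round a $(-1)$-epoch. For $0\le j\le J$, whenever a $(j-1)$-epoch ends, an independent coin ends the current *$j$-epoch* with probability $p_j$. At the start of each $j$-epoch, all level-$j$ gadgets receive new, independent, uniform settings. None of this depends on the agent.

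### 3.3 The Cost of a Crossing

The intuition is as follows. To cross a level-$j$ gadget, the agent must find the tip holding the other gate. That tip is redrawn long before a sweep can finish, so about $C_j$ trials are needed. Each trial crosses a leg twice, and by the return trip the leg has been reshuffled. One level thus multiplies the time by about $2C_j$, the size by about $C_j$, and the diameter by about 2.

The epoch lengths are random for a reason. An agent that could predict a reshuffle would wait for it on a gate, see the new setting, and keep its way back. The next proposition accounts for all such strategies.

**Proposition 1 (Crossing time).** *There are absolute constants $C_*,K_0,K_1$ with the following property. Let $J\ge1$, $C_0\ge2$ and $C_1,\dots,C_J\ge C_*$. Then $p_0,\dots,p_J$ can be chosen so that, for any cores, every local policy has $\Pr(\tau>L)\ge1/2$, where*

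$$L=\frac{C_0^2}{64K_0}\prod_{j=1}^J\frac{2C_j}{1+K_1C_j^{-1/3}}.\tag{2}$$

The policy may know the whole construction except the outcomes of its random choices.

## 4 Main Theoretical Results

All proofs are in the appendices.

### 4.1 Bounds in Terms of Degree and Diameter

**Theorem 1 (Minimax navigation cost).** *There are absolute constants $c,K>0$ such that the following holds for $n\ge K$, $3\le d\le n$ and $D\ge K\log n/\log d$. For every local policy there is a sequence of trees in $\mathcal C(n,d,D)$ on which, with probability at least $1/2$,*

$$\tau>c\,nd\,\min\big\{D,\ (n/d)^{c/\log\log n}\big\}.$$

*The max-degree walk has $\mathbb E[\tau]\le16ndD$ on every sequence in $\mathcal C(n,d,D)$. Hence*

$$\mathrm{Nav}(n,d,D)=\Theta(ndD)\qquad\text{for}\qquad K\frac{\log n}{\log d}\le D\le2K\,(n/d)^{c/\log\log n}.\tag{3}$$

The lower end of this range is within a constant factor of the smallest diameter possible at degree $d$. Equation (1) turns the theorem into a statement about regret.

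**Corollary 1 (Expected regret).** *In the range (3), the minimax expected regret over $\mathcal C(n,d,D)$ for the rewards of Section 2.1 is $\Theta(\min\{T,ndD\})$.*

A small loss in the exponent extends the lower bound to polynomially large diameters.

**Theorem 2 (Larger diameters).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for $n\ge K$, $3\le d\le n$ and $D\ge K\log n/\log d$,*

$$\mathrm{Nav}(n,d,D)\ge c_\varepsilon\,nd\,\min\big\{D^{1-\varepsilon},\ (n/d)^{c_\varepsilon}\big\}.$$

**Corollary 2 (No linear-time search).** *For every local policy and every large $n$, there is a sequence of $n$-vertex trees of maximum degree three on which $\mathbb E[\tau]=\Omega(n^{1+c})$. The union of all its snapshots has maximum degree bounded by an absolute constant.*

### 4.2 Bounds for Regular, Temporally Stable Sequences

**Theorem 3 (Stable sequences).** *Fix $\beta\in(0,1]$, and let $q$ be the least even integer that is at least $12/\beta$. Consider sequences of connected $(q-1)$-regular graphs on at most $n$ arms with drift at most $\beta$, where $n$ is large in terms of $\beta$.*

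*(a) Let $2K\log n\le D\le n^{c/\log\log n}$. Among such sequences with all diameters at most $D$, the minimax navigation cost is $\Theta_\beta(nD)$, and the canonical walk attains this order.*

*(b) There is $\gamma_0(\beta)>0$ such that the following holds for $1/n\le\gamma\le\gamma_0(\beta)$. Among such sequences that are $(1,\beta,\gamma,1)$-admissible, the minimax navigation cost is $\Omega_\beta(n\gamma^{-c})$.*

### 4.3 Discussion: The Limits of Improvement

Theorem 3(a) shows that, on its class, the navigation protocol of [8] can be improved by at most a factor depending on $\beta$. Theorem 3(b) rules out a navigation bound of the form $n\,\mathrm{polylog}(n/\gamma)$ for admissible sequences. Its sequences also satisfy the common-stationary mixing condition of [9], with windows of length one.

The results have three limits. The exponents $c$ are small, and we have not optimized them. The examples in Theorem 3(b) have $\gamma<\beta$, whereas the navigation term $n^2\log n/(\nu(\gamma-\alpha\beta))$ of [8] is meaningful only for $\gamma>\alpha\beta$, so we do not claim that this expression is tight. Finally, we do not determine $\mathrm{Nav}(n,d,D)$ for diameters above the range (3).

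## 5 Related Work

Zhang et al. [15] studied bandits with local moves on a fixed graph, and [8, 9] treat changing graphs. The static $O(ndD)$ hitting bound goes back to Aleliunas et al. [1]. Avin et al. [2] proposed the max-degree walk for dynamic graphs. Our upper bound follows, up to its constant, from Shimizu and Shiraga [13, Theorem 1.4]. We include a short proof in the style of Sauerwald and Zanetti [12].

The closest lower bounds concern visiting all vertices. Erlebach et al. [10] proved $\Omega(n^2)$ using a rotating star, $\Omega(nd)$ at degree $d$, and $\Omega(n\log n)$ at bounded degree. Carnevale [7] combined the last two into $\Omega(nd(1+\log(n/d)))$. These bounds hold even when the sequence is known in advance, a setting in which Bastide et al. [4] give an $O(n^{3/2}\sqrt{d\log n})$ upper bound. Our bounds apply only to local agents, but they are polynomially larger at bounded degree and concern a single known target. Baguley et al. [3] proved an online $\Omega(n^2)$ bound using random stars. Sudo et al. [14] give online lower bounds in which the adversary reacts to the agent's moves.

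Our level-0 gadget is the random star of [3], a variant of the star of [10], with two gates added. Recursion on two-terminal blocks is a familiar device in online lower bounds [5, 6]. What we add is the multi-scale reshuffling and an analysis that loses only a summable error per level.

## 6 Conclusion

On always-connected dynamic graphs of small diameter, the commute-time bound $ndD$ is the worst-case cost of local navigation for every policy. Even on trees of maximum degree three, no local policy matches the linear time of depth-first search. The optimal exponent at bounded degree remains open between $1+c$ and $2$. With no restriction on degree or diameter, it remains open between $2$ and $3$.

## A Appendix: Analysis of the Nested Environment

This appendix proves Proposition 1. Lemmas 1 and 2 are deterministic and relate the activity at one level to the activity one level below. Lemma 3 bounds the success of a search, and Lemma 4 combines these facts by induction.

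### A.1 Notation

Fix the policy and its random seed. The *past* of a $j$-epoch consists of all earlier graphs and coins, together with the current settings at levels above $j$. Given the past, the settings at levels at most $j$ are independent and uniform. Expectations concerning an epoch are conditional on its past.

For an epoch with rounds $t_0+1,\dots,t_1$, the words "visited" and "first visit" refer to the list $a_{t_0},\dots,a_{t_1}$.

The agent is *inside* a gadget when it is in its interior. It then last entered through one of the two gates, possibly in an earlier epoch, and the other gate is the *far* gate. A *crossing* is a step from the interior onto the far gate.

In a $j$-epoch, a *probe* is a first visit to a tip of a level-$j$ gadget, unless that visit is a step from a level-$j$ gate. In particular, starting on such a tip is a probe. A probe *finds* a level-$j$ gate if that gate is joined to the probed tip and is not yet visited. For a $j$-epoch, define:

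- $P$, the number of probes;
- $Z$, the number of gates found;
- $F$, the number of gates that are far at the moment they are found;
- $X$, the number of distinct level-$j$ gates at which a crossing ends;
- $I$ and $I'$, the indicators that the agent is inside some level-$j$ gadget at the start and at the end.

For $j\ge1$, the epoch consists of some number $m$ of $(j-1)$-epochs, its *sub-epochs*. We write $X_i,Z_i$ for the level-$(j-1)$ counts in the $i$-th sub-epoch. The indicator $Y_i$ records that this sub-epoch starts inside a level-$j$ gadget.

### A.2 Counting Crossings and Probes

**Lemma 1 (Gadgets are bridges).** *Fix the settings at levels at least $j$, and let $U$ be the union of all snapshots compatible with them. Deleting from $U$ the interior of any gadget of level at least $j-1$ leaves its two gates in different components.*

*Proof.* We use downward induction on the level. The first gate of the top gadget has no neighbor outside the interior, so the claim holds at level $J$.

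Now let $g$ be a leg of $g'$. The setting of $g'$ is fixed, so outside the interior of $g$ its second gate has at most one neighbor, a gate $u$ of $g'$. A simple path from there to the root of $g$ that avoids the interior of $g$ must leave the interior of $g'$ at $u$ and return through the other gate of $g'$. This contradicts the claim for $g'$. ∎

We call these components the *sides* of the gadget. During a $j$-epoch, passing from one side to the other requires a crossing, which ends at the gate of the new side.

**Lemma 2 (Pathwise bounds).** *Every $j$-epoch satisfies the following.*

*(a) $X\le2Z$ and $X\le(2-I)F+2Z(Z-1)$. If $I=1$ and $I'=0$, then $Z\ge1$.*

*(b) If $j\ge1$, then $P\le1+\frac12\sum_{i\le m}X_i$.*

*(c) If $j\ge1$, then $P\le1+\sum_{i\le m}Z_i$. If also $I=0$, then $P\le\sum_{i\le m}\big(Y_iZ_i+Z_i(Z_i-1)\big)$.*

*Proof.* **Step 1: Gates reached from inside.** We repeatedly use the following fact.

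> (★) If the first visit to a gate $u$ is a step from the interior of its gadget, then $u$ has been found.

Indeed, that step comes from the tip $v$ joined to $u$. The first visit to $v$ was not a step from $u$, which was unvisited, nor from the other gate, which is not joined to $v$. So it was a probe, and it found $u$.

**Step 2: Part (a).** Suppose a level-$j$ gadget is crossed and the epoch does not start inside it. Then both its gates are visited, say $u$ before $u'$. By Lemma 1, the first visit to $u'$ is a step from the interior. By (★), $u'$ was found, and at that moment the agent had last entered through $u$. This gadget contributes at most 2 to $X$ and at least 1 to $F$. If $I=0$, we obtain $X\le2F\le2Z$.

Now let the epoch start inside $g_0$. If the agent never leaves, then $X=0$. Otherwise the first gate $u$ of $g_0$ that it reaches has been found, by (★). This proves the last assertion. It also shows that every crossed gadget has a found gate, so $X\le2Z$. For $Z\ge2$ this is at most $2Z(Z-1)$.

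If the agent leaves and $Z=1$, then $u$ is the only gate found. Hence no other level-$j$ gadget is crossed and, by Lemma 1 and (★), the other gate of $g_0$ is never visited. Only the first exit can then be a crossing, and it is one exactly when $u$ was far on being found. Thus $X\le F$.

**Step 3: Part (b).** Let $v_1,\dots,v_r$ be the visited tips of a level-$j$ gadget $g$, in order of first visit. For any one leg, all other tips of $g$ lie on the side of its root. By Lemma 1, going from $v_l$ to $v_{l+1}$ therefore requires a crossing that ends at the root of the leg of $v_l$, and another that ends at $v_{l+1}$.

This gives $2(r-1)$ distinct level-$(j-1)$ gates, each counted by some $X_i$. Unless the epoch starts inside $g$, the tip $v_1$ is entered from a gate of $g$ and is not a probe. Summing over $g$ proves (b).

**Step 4: Part (c).** A probe other than the starting position is a step onto a tip from the interior of its leg. It is also the first visit to that vertex in the current sub-epoch. By (★) at level $j-1$, sub-epoch $i$ contains at most $Z_i$ such probes.

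Suppose $Y_i=0$ and sub-epoch $i$ contains such a probe in $g$. In that sub-epoch the agent first enters $g$ at a tip $v$ and later probes a different tip. By Lemma 1, it first reaches the root of the leg of $v$ from the interior of that leg. By (★) this root is found, and it is not a tip of a level-$j$ gadget. The sub-epoch thus contains at most $Z_i-1\le Z_i(Z_i-1)$ probes. Finally, the starting position is not a probe when $I=0$. ∎

### A.3 The Success of a Search

**Lemma 3 (Search bound).** *For a $j$-epoch, put $C=C_j$ and $Q=\mathbb E[P^2]^{1/2}/C$. Then*

$$\mathbb E[F]\le\frac{\mathbb E[P]}C+10Q^2,\qquad\mathbb E[Z]\le\frac{8\,\mathbb E[P]}C,\qquad\mathbb E[Z(Z-1)]=O(Q^{3/2}+Q^2),$$

*with an absolute implied constant.*

*Proof.* **Step 1: One probe.** Condition also on all randomness in the epoch except the level-$j$ settings. The trajectory is then determined by adaptive queries to these settings. A visit to a gate reveals its tip, and a visit to a tip reveals which gate, if any, is joined to it.

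Consider the $k$-th probe within some gadget, just before its answer is revealed, and let $u$ be an unvisited gate of that gadget. If the tip of $u$ was visited earlier, the probe cannot find $u$. Otherwise, the answers about this gadget involve at most $k$ tips: the $k-1$ probed earlier and the tip of the other gate. By symmetry, the tip of $u$ is uniform among those not involved.

Call the probe *early* if $k\le C/2$. An early probe finds a specified gate with conditional probability at most

$$\frac1{C-k}\le\frac1C+\frac{2k}{C^2}\le\frac2C.\tag{4}$$

Which gate is far is known before the answer is revealed.

**Step 2: First moments.** Let $F_e$ and $Z_e$ be the contributions of early probes. Since $k\le P$ for every probe, (4) gives

$$\mathbb E[F_e]\le\mathbb E[P]/C+2Q^2,\qquad\mathbb E[Z_e]\le4\,\mathbb E[P]/C\le4Q.$$

Let $W$ count the gadgets that receive more than $C/2$ probes. Then $F\le F_e+2W$ and $Z\le Z_e+2W$. Also $W\le2P/C$ and $\mathbb E[W]\le\mathbb E[W^2]\le4Q^2$. The first two claims follow.

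**Step 3: Second moment.** The number $Z_e(Z_e-1)/2$ is the sum, over successful early probes, of the number of successful early probes before them. Put $v=\mathbb E[Z_e^2]$. By (4) and Cauchy–Schwarz,

$$\mathbb E[Z_e(Z_e-1)]\le\frac8C\,\mathbb E[PZ_e]\le8Q\sqrt v.$$

Hence $v\le8Q\sqrt v+4Q$, which implies $v\le64Q^2+8Q$. Finally,

$$\mathbb E[Z(Z-1)]\le\mathbb E\big[Z_e(Z_e-1)+4Z_eW+4W^2\big]\le16Q\sqrt v+16Q^2.\qquad∎$$

### A.4 Induction over Levels

For $j\ge1$ put $s_j=C_j^{1/3}$, and define

$$x_0=\frac{K_0}{C_0},\qquad p_0=\frac1{C_0},\qquad x_j=\frac{1+K_1/s_j}{2s_j^2},\qquad p_j=\frac{x_{j-1}}{s_j}.\tag{5}$$

The absolute constants $K_0,K_1$ come from the next proof and do not depend on $C_*$. The integer $C_*$ is chosen afterwards, large enough that in particular $s_j\ge\max\{K_0,K_1,8\}$. Then $p_j\le1$ and $x_j\le1/64$ for $j\ge1$.

**Lemma 4 (Activity per epoch).** *For each $j$ there is a number $\phi_j\in[0,1]$ such that every $j$-epoch satisfies*

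$$\mathbb E[X]\le x_j+\phi_j\,\mathbb E[I'-I],\qquad\mathbb E[Z]\le16x_j,\qquad\mathbb E[Z(Z-1)]\le x_j/4.\tag{6}$$

The term with $\phi_j$ is a potential. An agent that starts on a gate knows its way back and can cross twice for the price of one search. It pays for this through the risk of being inside when the epoch ends.

*Proof.* **Step 1: Level 0.** Let $B$ count the rounds that the agent begins on an active hub, so that $P\le1+B$. Each round counts with conditional probability at most $1/C_0$, and the epoch length is geometric with mean $C_0$. Thus $\mathbb E[B]\le1$ and, by memorylessness, $\mathbb E[B^2]\le3$.

It follows that $\mathbb E[P]\le2$ and $\mathbb E[P^2]\le6$. By Lemma 3 and $X\le2Z$, the three left-hand sides in (6) are $O(1/C_0)$. So (6) holds with $\phi_0=0$ for a suitable $K_0$.

**Step 2: Summing over sub-epochs.** Assume (6) at level $j-1$. Write $s=s_j$, $p=p_j$ and $x=x_{j-1}$, so that $x\,\mathbb E[m]=x/p=s$. The event $\{m\ge i\}$ is decided before sub-epoch $i$ begins, and the potential terms telescope. Therefore

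$$\mathbb E\sum_{i\le m}X_i\le s+1,\qquad\mathbb E\sum_{i\le m}Z_i\le16s,\qquad\mathbb E\sum_{i\le m}Z_i(Z_i-1)\le\frac s4.\tag{7}$$

Given everything up to the end of sub-epoch $i$, the expected value of $\sum_{i<l\le m}Z_l$ is again at most $16s$. Hence

$$\mathbb E\Big[\Big(\sum_{i\le m}Z_i\Big)^2\Big]\le16s+\frac s4+2(16s)^2.$$

Lemma 2(b,c) now gives $\mathbb E[P]\le(s+3)/2$ and $\mathbb E[P^2]=O(s^2)$. Since $C_j=s^3$, Lemma 3 applies with $Q=O(s^{-2})$ and yields

$$\mathbb E[F]\le\frac{\mathbb E[P]}{s^3}+O(s^{-4}),\qquad\mathbb E[Z]\le\frac8{s^2},\qquad\mathbb E[Z(Z-1)]=O(s^{-3}).\tag{8}$$

All implied constants are absolute. Because $x_j\ge1/(2s^2)$, the last two inequalities of (6) hold when $C_*$ is large. We prove the first with $\phi_j=32/s^2$.

**Step 3: Starting inside.** Let $I=1$. Lemma 2(a) gives $\Pr(I'=0)\le\mathbb E[Z]$. Together with (8), it also gives

$$\mathbb E[X]+\phi_j\Pr(I'=0)\le\mathbb E[F]+2\,\mathbb E[Z(Z-1)]+\phi_j\,\mathbb E[Z]\le\frac1{2s^2}+O(s^{-3}).$$

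**Step 4: Starting outside.** Let $I=0$, and let $Y_i'$ indicate that sub-epoch $i$ ends inside a level-$j$ gadget. The coin that decides whether the $j$-epoch ends there is independent of the trajectory so far. Since $Y_1=0$ and $Y_{i+1}=Y_i'$,

$$\Pr(I'=1)=p\,\mathbb E\sum_{i\le m}Y_i'\ \ge\ p\,\mathbb E\sum_{i\le m}Y_i.$$

Each $Y_i$ is determined by the past of sub-epoch $i$. By Lemma 2(c), the induction hypothesis and (7),

$$\mathbb E[P]\le16x\,\mathbb E\sum_{i\le m}Y_i+\frac s4\le16s\Pr(I'=1)+\frac s4.$$

Lemma 2(a) and (8) then give

$$\mathbb E[X]\le2\,\mathbb E[F]+2\,\mathbb E[Z(Z-1)]\le\phi_j\Pr(I'=1)+\frac1{2s^2}+O(s^{-3}).$$

Choose $K_1$ so that the error terms in Steps 3 and 4 are at most $K_1/(2s^3)$. This completes the induction. ∎

*Proof of Proposition 1.* By (★), the target is found in the $J$-epoch in which it is first reached. By Lemma 4, each $J$-epoch finds a gate with conditional probability at most $16x_J$.

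Put $\lambda=p_0\cdots p_J$. The expected number of $J$-epochs that begin by time $L$ is at most $1+\lambda L$, and whether an epoch begins by then is determined by its past. Hence

$$\Pr(\tau\le L)\le16x_J(1+\lambda L)\le\tfrac14+16\lambda x_JL.$$

By (5) and (2),

$$\lambda x_J=p_0x_0\prod_{j=1}^J\frac{x_j}{s_j}=\frac{K_0}{C_0^2}\prod_{j=1}^J\frac{1+K_1/s_j}{2C_j}=\frac1{64L}.$$

So $\Pr(\tau\le L)\le1/2$. Averaging over the seed covers randomized policies. ∎

## B Appendix: Analysis for Bounded Degree and Diameter

We first prove the upper bound and then choose the parameters of the construction.

**Lemma 5 (Walk bound; cf. [12, 13]).** *Let $0<\theta<1/d$ and $\kappa=2\theta(1-\theta d)$. On any sequence in $\mathcal C(n,d,D)$, the walk that moves to each neighbor with probability $\theta$ has $\mathbb E[\tau]\le2\lceil4nD/\kappa\rceil$.*

*Proof.* Let $\mathcal L_t$ be the Laplacian of $G_t$, whose eigenvalues lie in $[0,2d]$. Put $f_t(v)=\Pr(a_t=v,\ \tau>t)$ and $u_t=\|f_t\|_2^2$. The vector $f_{t+1}$ is $f_t-\theta\mathcal L_{t+1}f_t$ with its coordinate at $a^*$ set to zero. Therefore

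$$u_{t+1}\le u_t-\kappa\,f_t^\top\mathcal L_{t+1}f_t.$$

Apply Cauchy–Schwarz along a shortest path from a maximizer of $f_t$ to $a^*$. Since $\|f_t\|_1\le1$, this gives $f_t^\top\mathcal L_{t+1}f_t\ge\|f_t\|_\infty^2/D\ge u_t^2/D$.

Thus $1/u_t$ grows by at least $\kappa/D$ per round, and $\Pr(\tau>t)\le\sqrt{nu_t}\le\sqrt{nD/(\kappa t)}$. This is at most $1/2$ at $t=\lceil4nD/\kappa\rceil$. The same bound holds from every starting vertex and time, which proves the lemma. ∎

*Proof of Theorems 1 and 2 and their corollaries.* Lemma 5 with $\theta=1/(2d)$ gives the bound $16ndD$. For the lower bounds it suffices to apply Proposition 1, since averaging then gives a fixed hard sequence for each policy.

**Step 1: Size and diameter.** Take

$$C_0=\min\big\{\lfloor(d+1)/2\rfloor,\ \lfloor n/(5C_*)\rfloor\big\}.$$

For large $K$ we have $C_0\ge2$ and $C_0=\Theta(d)$. Active hubs have degree $2C_0-1\le d$.

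At level $j\geq 1$, take a rooted tree whose leaves are the $C_j$ roots and whose internal vertices have between 2 and $d-1$ children. It can be chosen with depth at most $h_j=\lceil\log_{d-1}C_j\rceil$. Its internal vertices, fewer than $C_j$ in number, form the core. Every snapshot is now a tree of maximum degree at most $d$.

Let $n_j$ be the size of a level-$j$ gadget and $D_j$ its largest possible diameter. Then

$$n_0\le3C_0,\qquad n_j\le C_j(n_{j-1}+2),\qquad D_0\le4,\qquad D_j\le2(D_{j-1}+1+h_j).$$

In particular, $n_j\le5C_0\cdots C_j$.

**Step 2: Feasible depths.** Fix a sequence of integers $\hat C_j\ge C_*$ for which

$$K_2=4+\sum_{j\ge1}2^{1-j}\big(1+\lceil\log_2\hat C_j\rceil\big)$$

is finite. Given $J$, set $C_j=\hat C_j$ for $1\le j<J$ and $C_J=\lfloor n/(5C_0\cdots C_{J-1})\rfloor$.

Put $\ell=\lceil\log_{d-1}n\rceil\le3\log n/\log d$. Place the unused arms in a fixed $(d-1)$-ary tree of depth at most $\ell$ rooted at $a^*$. Every snapshot has diameter at most $2D_{J-1}+5\ell$. Moreover $2D_{J-1}\le K_22^J$, and $5\ell\le D/2$ for large $K$.

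Call $J$ *feasible* if $C_J\ge C_*$ and all diameters are at most $D$. The value $J=1$ is feasible for a large absolute $K$, by the choice of $C_0$ and because $D_0\le4$. A larger $J$ is feasible provided

$$K_22^J\le D/2\qquad\text{and}\qquad5d\,C_*\prod_{1\le j<J}\hat C_j\le n.\tag{9}$$

For feasible $J$ we have $C_0\cdots C_J\ge n/10$, so (2) becomes

$$L=\Omega\Big(nd\,2^J\prod_{1\le j<J}\big(1+K_1\hat C_j^{-1/3}\big)^{-1}\Big).\tag{10}$$

**Step 3: Theorem 1.** Take $\hat C_j=C_*j^6$. Then $K_2$ is an absolute constant, and the product in (10) is bounded below by a positive absolute constant. Condition (9) holds whenever

$$J\le\min\Big\{\log_2\frac D{2K_2},\ \frac{\log(n/d)}{\log\big(5C_*(\log_2n)^6\big)}\Big\}.$$

Take the largest such positive integer, or $J=1$ if there is none. Then $2^J=\Omega\big(\min\{D,(n/d)^{c/\log\log n}\}\big)$, which proves Theorem 1. Corollary 1 follows from (1).

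**Step 4: Theorem 2.** Take $\hat C_j=C$, where $C\ge C_*$ satisfies $1+K_1C^{-1/3}\le2^\varepsilon$. Now $K_2$ depends only on $\varepsilon$, and (10) gives $L=\Omega(nd\,2^{(1-\varepsilon)J})$. Condition (9) holds whenever

$$J\le\min\Big\{\log_2\frac D{2K_2},\ \log_C\frac n{5d}\Big\}.$$

Taking the largest such positive integer, or $J=1$ if there is none, proves Theorem 2.

**Step 5: Corollary 2.** In Step 4 take $d=3$, $\varepsilon=1/2$ and $J=\lfloor\log_C(n/15)\rfloor$, with no constraint on the diameter. Then $L=\Omega(n^{1+c})$ with $c=1/(2\log_2C)$, and $C_J\le2C^2$. Over all time, a level-$j$ gate has at most $C_j+2$ neighbors, and every other vertex has at most four. ∎

## C Appendix: Analysis for Regular, Stable Sequences

We write $\lambda_2(B)$ for the second smallest Laplacian eigenvalue of a graph $B$.

**Lemma 6 (Regularization).** *Let $q\ge12$ be even, and let $(B_t)$ be connected graphs on $V$ of maximum degree at most 4. There are $(q-1)$-regular graphs $G_t$ on $V\times[q]$ with drift at most $12/q$, diameter at most $\mathrm{diam}(B_t)+2$, and absolute spectral gap at least $\min\{2,\lambda_2(B_t)\}/q$. Under any local policy on $(G_t)$, the first coordinate follows a local policy on $(B_t)$.*

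*Proof.* Fix four disjoint perfect matchings of the complete graph on $[q]$. On $\{v\}\times[q]$, place the complete graph minus the first $\deg_{B_t}(v)$ of them. For every edge $uv$ of $B_t$ and every $i\in[q]$, join $(u,i)$ to $(v,i)$.

The result is $(q-1)$-regular, so $M_t=\mathrm{Id}-\mathcal L_t/q$. The symmetric matrix $M_t-M_{t-1}$ has at most 12 nonzero entries per row, each equal to $\pm1/q$. This bounds the drift.

Let $H$ be the complete graph on $[q]$ minus all four matchings. It has diameter at most 2 and $\lambda_2(H)\ge q-8\ge2$. The graph $G_t$ contains the Cartesian product of $B_t$ and $H$. This gives the diameter bound and $\lambda_2(G_t)\ge\min\{2,\lambda_2(B_t)\}$. Every eigenvalue of $M_t$ is also at least $-1+2/q$, and the gap bound follows.

Finally, the neighborhood of $(v,i)$ is determined by $(v,i)$ and the neighborhood of $v$ in $B_t$. An agent on $(B_t)$ can therefore simulate the policy by keeping $i$ in memory. ∎

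*Proof of Theorem 3.* **Part (a).** Apply Lemma 6 to the random trees used for Theorem 1, with $\lfloor n/q\rfloor$ arms, degree 3 and diameter bound $D-2$. Reaching $(a^*,1)$ requires the first coordinate to reach $a^*$, so every local policy needs $\Omega_\beta(nD)$ rounds in expectation. On $(q-1)$-regular graphs, the canonical walk is the walk of Lemma 5 with $\theta=1/q$ and $\kappa=2/q^2$. Its expected hitting time is $O(q^2nD)$.

**Part (b).** Take $C_0=2$ and $C_1=\dots=C_{J-1}=C$, with $C$ and the cores as in Corollary 2. For the top core, use a 3-regular graph on $C_J$ vertices with $\lambda_2\ge1/10$, and join each of its vertices to one root. Such graphs exist for every large even $C_J$: for each $\eta>0$, a random 3-regular graph has second adjacency eigenvalue at most $2\sqrt2+\eta$ with probability tending to one [11].

Each snapshot $B_t$ has maximum degree 4. It consists of the top core with a tree on at most $k=12C^{J-1}$ vertices rooted at each core vertex. Let $r(v)$ be the core vertex in the tree containing $v$. For a function $f$ with mean $\bar f$ on the top core,

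$$\sum_v\big(f(v)-\bar f\big)^2\le2\sum_v\big(f(v)-f(r(v))\big)^2+2\sum_v\big(f(r(v))-\bar f\big)^2\le(2k^2+20k)\sum_{uv\in E(B_t)}\big(f(u)-f(v)\big)^2.$$

Hence $\lambda_2(B_t)\ge1/(22k^2)$. By Lemma 6, the regularized sequence has drift at most $\beta$ and gap at least $1/(22qk^2)$.

Choose the largest $J$ with $22qk^2\le1/\gamma$. If $\gamma_0(\beta)$ is small, then $J\ge1$ and $C^J=\Theta_\beta(\gamma^{-1/2})$. Let $C_J$ be the largest even integer that is at most $n/(10qC^{J-1})$. The number of arms is then at most $n$. Since $n\ge1/\gamma$, we have $C_J\ge\gamma^{-1/2}/(10q)-2$, which is large enough when $\gamma_0(\beta)$ is small. Proposition 1 now gives

$$L=\Omega\big(2^{J/2}\,C^{J-1}C_J\big)=\Omega_\beta\big(n\gamma^{-c}\big),\qquad c=\frac1{4\log_2C}.\qquad∎$$
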